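# Computing Marton's error exponent with O(log(1/ε)) convex programs at almost every rate and distortion level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marton's error exponent is defined by a nonconvex problem. Jitsumatsu gave an exact parametric expression for its inverse function, and existing methods search the nonconvex parameter on a uniform mesh. We show that a logarithmic search almost always suffices. Assume finite alphabets, distortion values in $[0,1]$, and a distortion level $\Delta$ bounded away from its least feasible value. For every source and distortion measure, and every $(R,\Delta)$ outside finitely many curves at which the exponent is positive and finite, a deterministic method encloses the exponent in an interval of length $\varepsilon$ using $O(\log(1/\varepsilon))$ convex programs. Outside a set of area $\eta$, the running time is polynomial in the size of the source, $1/\eta$ and $\log(1/\varepsilon)$. At the same points, $O(\log(1/\varepsilon))$ terms of the parametric expression suffice, and a binary source shows that this order is necessary. We also compute the inverse function with logarithmically many programs, either for almost every $\Delta$ at which its left slope is positive, or with high probability after a random perturbation of the distortion measure.

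## I. Introduction

Consider a binary source with $P(1)=\pi<1/2$ and Hamming distortion. Write $R=h(a)-h(\Delta)$, where $h$ is the binary entropy and $\max\{\pi,\Delta\}<a<1/2$. Marton's exponent [1] is then the binary divergence between $a$ and $\pi$, and bisection finds it to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. General sources are harder. Ahlswede [2] showed that the rate distortion function need not be quasi-concave in the source distribution, and that the exponent can jump.

Arimoto's algorithm [3] leads only to the lower convex envelope of the exponent [4]. Jitsumatsu [5], [6] found an exact expression for the inverse function with two parameters $(\mu,\nu)$, and evaluated it on a grid. Ye et al. [7] reduced the search to a uniform mesh in $\nu$, treated the exponent as well as its inverse, and proved convergence of their iteration for each fixed $\nu$. With a uniform mesh, each additional digit multiplies the work. We know of no earlier method with a global guarantee and a cost polynomial in both the alphabet sizes and the number of digits.

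This paper makes three contributions, under the assumptions of Section II.

1. For every source and distortion measure, and almost every $(R,\Delta)$ with a positive finite exponent, $O(\log(1/\varepsilon))$ convex programs give upper and lower bounds that differ by at most $\varepsilon$. The same order of terms suffices in Jitsumatsu's expression (Theorem 2).
2. The inverse function can be computed with logarithmically many programs, under a slope condition or after a perturbation of the distortion measure (Theorem 3).
3. The logarithmic number of terms is optimal (Theorem 4).

Several tools come from optimization theory. Our quadratic underestimator is that of the $\alpha$BB method [8], and the counting of intervals near a minimizer follows [9], [10]. Generic exactness of penalties goes back to Clarke [11], and generic quadratic growth is studied in [12]. Our complexity bounds follow the model of smoothed analysis [13], [14]. The new ingredients are a convexification of Marton's problem whose constant does not depend on the alphabets, and an explicit bound on the area of the ill-conditioned points $(R,\Delta)$.

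## II. The error exponent for lossy source coding

Let $\mathcal X$ and $\mathcal Y$ be finite, with $m=|\mathcal X|\ge2$. Let the source distribution $P$ have full support, and scale the distortion so that $0\le d(x,y)\le1$. Logarithms are natural unless marked otherwise, and $0<\varepsilon\le1$. With $R(\Delta|q)$ the rate distortion function, Marton's exponent and its inverse [15] are

$$
E_{\rm M}(R|\Delta)=\min_{q:\,R(\Delta|q)\ge R}D(q\|P),\qquad
R_{\rm M}(E|\Delta)=\max_{q:\,D(q\|P)\le E}R(\Delta|q).
$$

An empty minimum is $+\infty$. Put $\Delta_0=\max_x\min_y d(x,y)$, which is zero under the usual normalization. Throughout, we fix $\gamma>0$ and assume

$$
\Delta_0+\gamma\le\Delta\le1,\qquad V:=\lceil(\log m)/\gamma\rceil. \tag{1}
$$

For a distribution $p$ on $\mathcal Y$ and a channel $W$, let

$$
\ell_x(\nu,p)=-\log\sum_y p(y)e^{-\nu d(x,y)}\in[0,\nu],\qquad d_W(x)=\sum_yW(y|x)d(x,y).
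$$

We use the standard identities (see [5, Lemma 2] and its proof)

$$
F(q,\nu):=\min_p\sum_xq(x)\ell_x(\nu,p)-\nu\Delta
=\min_W\Big\{I(q,W)+\nu\sum_xq(x)[d_W(x)-\Delta]\Big\} \tag{2}
$$

and $R(\Delta|q)=\sup_{\nu\ge0}F(q,\nu)$. The function $F$ is continuous, and concave in $q$. Sending each letter to a nearest reproduction gives $F(q,\nu)\le\log m-\nu\gamma$, while $F(q,0)=0$. Hence

$$
R(\Delta|q)=\max_{0\le\nu\le V}F(q,\nu)\le V. \tag{3}
$$

The result that we refine is the following.

**Theorem 1 (Jitsumatsu [5, Theorem 2]).** Let $G^{(\mu,\nu)}(p)=\mu\log\sum_xP(x)e^{\ell_x(\nu,p)/\mu}$ for $\mu>0$, and $G^{(0,\nu)}(p)=\max_x\ell_x(\nu,p)$. Then

$$
R_{\rm M}(E|\Delta)=\sup_{\nu\ge0}\inf_{\mu\ge0}\min_p\big[-\nu\Delta+\mu E+G^{(\mu,\nu)}(p)\big]. \tag{4}
$$

For the exponent itself, the corresponding term is, for $\rho\ge0$,

$$
\begin{aligned}
L(\nu;\rho,p)&:=\rho(R+\nu\Delta)-\log\sum_xP(x)e^{\rho\ell_x(\nu,p)}\\
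&=\min_q\Big\{D(q\|P)+\rho\Big[R+\nu\Delta-\sum_xq(x)\ell_x(\nu,p)\Big]\Big\}.
\end{aligned}\tag{5}
$$

The minimum is attained only at $q(x)\propto P(x)e^{\rho\ell_x(\nu,p)}$. When $\mu=1/\rho$, the bracket in (4) equals $R+\mu(E-L)$. By (2) and (5),

$$
L(\nu;\rho,p)\le D(q\|P)+\rho[R-F(q,\nu)]\quad\text{for all }q. \tag{6}
$$

So any finite family of pairs $(\rho_j,p_j)$ gives the lower bound $\min_{0\le\nu\le V}\max_jL(\nu;\rho_j,p_j)$ on $E_{\rm M}(R|\Delta)$.

**Definition 1.** $N(\varepsilon)$ is the least number of pairs for which this bound is at least $E_{\rm M}(R|\Delta)-\varepsilon$.

We also need the functions

$$
g(E,\nu)=\max_{q:\,D(q\|P)\le E}[F(q,\nu)+\nu\Delta],\qquad
r(E,z)=\max_{0\le\nu\le V}[g(E,\nu)-\nu z],\quad z\in\mathbb R.
$$

Neither depends on $\Delta$, and $r(E,\Delta)=R_{\rm M}(E|\Delta)$ under (1).

**Property 1.** Let $f$ be $g(\cdot,\nu)$ with $0\le\nu\le V$, or $r(\cdot,z)$. Then $f$ is nondecreasing, and for $0<E\le E'$,

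$$
f(E)-f(0)\le V\sqrt{E/2},\qquad f(E')-f(E)\le\frac{V}{\sqrt{2E}}(E'-E). \tag{7}
$$

If $E^*=E_{\rm M}(R|\Delta)$ is positive and finite, then $r(0,\Delta)<R=r(E^*,\Delta)$.

*Proof:* For $g$, the first bound follows from Pinsker's inequality and $0\le\ell_x\le V$. The second follows from the first because $g$ is concave in $E$. Both bounds pass to $r$. Finally, $r(E^*,\Delta)\ge R$ and $r(E,\Delta)<R$ for $E<E^*$, so continuity gives the last claim. ∎

## III. Main Result

The derivation has four steps. The lemmas are proved in Section VI.

*1) An exact penalty.* The exponent may be discontinuous, so an almost feasible $q$ does not give an upper bound on it. For $K\ge2$, define

$$
e_K(\nu,R)=\min_q\{D(q\|P)+K[R-F(q,\nu)]^+\},\qquad E_K(R)=\min_{0\le\nu\le V}e_K(\nu,R).
$$

By (3),

$$
E_K(R)=\min_q\{D(q\|P)+K[R-R(\Delta|q)]^+\}\le E_{\rm M}(R|\Delta).
$$

The next lemma gives a checkable condition for a matching upper bound.

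**Lemma 1.**

a) $e_K(\nu,R)=\max_{0\le\rho\le K}\max_pL(\nu;\rho,p)$.

b) If $E_K(R+\varepsilon/K)<E_K(R)+\varepsilon$, then $E_{\rm M}(R|\Delta)\le E_K(R+\varepsilon/K)$.

*2) A convex program for an interval of $\nu$.* For $J=[\nu_1,\nu_2]\subset[0,V]$, let

$$
\beta(J)=\min_{q,\ \nu\in J}\Big\{D(q\|P)+K[R-F(q,\nu)]^+-\frac{K^2}{8}(\nu-\nu_1)(\nu_2-\nu)\Big\}. \tag{8}
$$

**Lemma 2.** The objective in (8) is jointly convex in $(q,\nu)$, and

$$
\beta(J)\le\min_{\nu\in J}e_K(\nu,R)\le\beta(J)+K^2|J|^2/32.
$$

For each $t<\beta(J)$, there are two pairs with $\max_{j=1,2}L(\nu;\rho_j,p_j)>t$ for all $\nu\in J$.

*3) Regular points.* Fix $\bar E\ge1$, and let $\Omega$ be the set of $(R,\Delta)$ satisfying (1) and $0<E_{\rm M}(R|\Delta)\le\bar E$. If $\bar E\ge\max_x\log(1/P(x))$, then $\Omega$ contains every point under (1) with a positive finite exponent. The remaining case $E_{\rm M}=0$ is the condition $R\le R(\Delta|P)$, which involves only a convex problem.

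**Definition 2.** A point $(R,\Delta)\in\Omega$, with $E^*=E_{\rm M}(R|\Delta)$, is *$K$-regular* if the following hold.

- (R1) $E_{\rm M}(R-s|\Delta)\ge E^*-Ks/2$ for $s\ge0$, and $E_{\rm M}(R+s|\Delta)\le E^*+Ks/2$ for $0\le s\le1/K$.
- (R2) $V/\sqrt{2E^*}\le K$.
- (R3) $r(E^*,\Delta+u)+r(E^*,\Delta-u)-2r(E^*,\Delta)\le Ku^2$ for $u>0$.

These conditions weaken as $K$ grows. Put $\Gamma=12\bar EV^2$.

**Lemma 3.** The points of $\Omega$ that are not $K$-regular have area at most $\Gamma/K$. The points that are not $K$-regular for any $K$ form a finite union of points and arcs.

**Lemma 4.** At a $K$-regular point there is $\nu^*$ such that

$$
e_K(\nu,R)\ge E^*+\frac{(\nu-\nu^*)^2}{8K^2}\qquad(0\le\nu\le V).
$$

In particular, $E_K(R)=E^*$.

*4) Bisection.* The method below needs no knowledge of $\bar E$ or of regularity.

**[Method 1, for computing $E_{\rm M}(R|\Delta)$]**

The subroutine $\mathrm{Search}(K,R')$ uses (8) at rate $R'$. It starts from the list $\{[0,V]\}$ and repeats these steps.

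1. Let $\tau$ be the common length of the listed intervals, and put $\delta=K^2\tau^2/16$.
2. For each listed $J$, compute $\hat\beta(J)\in[\beta(J)-\delta/2,\beta(J)]$. Put $b=\min_J\hat\beta(J)$.
3. If $\delta\le\varepsilon/8$, return $b$.
4. Discard each $J$ with $\hat\beta(J)>b+\delta$. If more than $4K^2$ intervals remain, abort. Otherwise bisect them all.

For $K=2,4,8,\ldots$, run $\mathrm{Search}(K,R)$ and $\mathrm{Search}(K,R+\varepsilon/K)$. If they return $b_0$ and $b_1$ with $b_1+\varepsilon/8<b_0+\varepsilon$, output $[b_0,\,b_1+\varepsilon/8]$ and halt.

**Theorem 2.** Let $P$ and $d$ be arbitrary as in Section II, and assume (1).

a) Any interval output by Method 1 contains $E_{\rm M}(R|\Delta)$ and has length less than $\varepsilon$.

b) For every $\eta\in(0,1)$ there is a subset of $\Omega$ of area at most $\eta$ with the following property. At every other point of $\Omega$, and for every $\varepsilon$, Method 1 halts after at most

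$$
T=88\Big(\frac{\Gamma}{\eta}\Big)^2\log_2\frac{4\Gamma V}{\eta\varepsilon}
$$

convex programs, and $N(\varepsilon)\le T$. For rational $P$, the running time is polynomial in $|\mathcal X|$, $|\mathcal Y|$, $T$ and the bit length of $P$.

c) At every point of $\Omega$ outside finitely many points and arcs, both the number of programs and $N(\varepsilon)$ are $O(\log(1/\varepsilon))$ as $\varepsilon\to0$. The constant depends on the point.

d) Let $(R,\Delta)\in\Omega$, $E=E_{\rm M}(R|\Delta)$ and $\varepsilon\le E/2$. There are at most $N(\varepsilon)$ pairs $(\mu_j,p_j)$ such that

$$
0\le\max_{0\le\nu\le V}\min_j\big[-\nu\Delta+\mu_jE+G^{(\mu_j,\nu)}(p_j)\big]-R_{\rm M}(E|\Delta)\le\frac{4V\varepsilon}{E}.
$$

*Proof:* By Lemma 2, every listed interval satisfies

$$
\hat\beta(J)\le\min_{\nu\in J}e_K(\nu,R')\le\hat\beta(J)+\delta. \tag{9}
$$

Thus $E_K(R')\le b+\delta$. An interval containing a minimizer of $e_K(\cdot,R')$ has $\hat\beta(J)\le E_K(R')$, so it is never discarded. Hence at every level

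$$
b\le E_K(R')\le b+\delta. \tag{10}
$$

If the method halts, then

$$
E_K(R+\varepsilon/K)\le b_1+\varepsilon/8<b_0+\varepsilon\le E_K(R)+\varepsilon.
$$

Lemma 1b now gives a).

Next, let $K$ be a power of two and let $(R,\Delta)$ be $K$-regular. For both rates $R'$, (R1) gives $E_K(R')\le E^*+\varepsilon/2$. Step 4 is reached only when $\varepsilon/2<4\delta$. By (9) and (10), each interval kept there contains a point $\nu$ with

$$
e_K(\nu,R)\le e_K(\nu,R')\le E_K(R')+2\delta\le E^*+6\delta.
$$

Lemma 4 gives $|\nu-\nu^*|\le\sqrt3K^2\tau$. So at most $2\sqrt3K^2+2\le4K^2$ intervals are kept, and neither search aborts. Moreover $b_0\ge E^*-\varepsilon/8$ and $b_1\le E^*+\varepsilon/2$, so the halting test is passed.

Put $\Lambda=\log_2(2KV/\varepsilon)$. A search with parameter $K$ has at most $\lceil\log_2(KV/\sqrt{2\varepsilon})\rceil$ levels after the first, so it solves at most $8K^2\Lambda$ programs. Summing over both searches and all powers of two up to $K$ gives at most $22K^2\Lambda$ programs.

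The discarded and final intervals of $\mathrm{Search}(K,R)$ cover $[0,V]$. By (10), each has $\beta(J)\ge E^*-\varepsilon/8$. Lemma 2 therefore gives $N(\varepsilon)\le16K^2\Lambda$.

Now take the power of two $K\in[\Gamma/\eta,2\Gamma/\eta)$. The first part of Lemma 3 gives the counts in b), and its second part gives c). The running time is treated in the Appendix.

For d), take a family as in Definition 1, omit the pairs with $\rho_j=0$, and put $\mu_j=1/\rho_j$. For each $\nu$, some $j$ has $L(\nu;\rho_j,p_j)\ge E-\varepsilon\ge E/2$. Since $L\le\rho_j(R+\nu\Delta)\le2V\rho_j$, this $j$ has $\mu_j\le4V/E$. Its bracket is $R+\mu_j(E-L)\le R+4V\varepsilon/E$, and $R=R_{\rm M}(E|\Delta)$ by Property 1. For the lower bound, apply (6) at a pair $(q,\nu)$ with $D(q\|P)=E$ and $F(q,\nu)\ge R$. There $L\le E$ for every $j$, so every bracket is at least $R$. ∎

**Remark 1.** Some exceptional set is unavoidable. Where the exponent jumps [2], no finite number of digits of $R$ determines it to small error.

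**Remark 2.** For fixed $\bar E$ and $\gamma$, the count $T$ does not depend on $|\mathcal Y|$ and is polylogarithmic in $|\mathcal X|$. Its constants are large, and we make no claim about practical speed.

## IV. The inverse function

A jump of $E_{\rm M}$ becomes a flat piece of $R_{\rm M}$, which occupies an entire interval of values of $E$. To cover these values, we localize $q$ as well as $\nu$.

Fix $E>0$. Put $\mathcal Q=\{q:D(q\|P)\le E\}$ and $R^*=R_{\rm M}(E|\Delta)$. Thus $R^*$ is the maximum of $F(w)$ over $w=(q,\nu)\in\mathcal Q\times[0,V]$. For $z\in\mathbb R^{\mathcal X}$, define

$$
\Phi(q,z)=\min_W\Big\{I(q,W)+\sum_xz(x)[d_W(x)-\Delta]\Big\}.
$$

This function is jointly concave and is 1-Lipschitz in $z$ for the $\ell_1$ norm. Also $F(q,\nu)=\Phi(q,\nu q)$.

Let $q_0\in\mathbb R^{\mathcal X}$, and let $\nu$ range over an interval with center $c$ and half-length at most $\lambda$. The function

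$$
\tilde F(q,\nu)=\Phi\big(q,\;cq+(\nu-c)q_0\big)-\lambda\|q-q_0\|_1 \tag{11}
$$

is jointly concave. Since $\nu q-cq-(\nu-c)q_0=(\nu-c)(q-q_0)$, we have

$$
F(q,\nu)-2\lambda\|q-q_0\|_1\le\tilde F(q,\nu)\le F(q,\nu). \tag{12}
$$

Finally, put $\bar\Delta=\max_{q\in\mathcal Q}\min_y\sum_xq(x)d(x,y)$. Constant channels in (2) show that $F(q,\nu)\le\nu(\bar\Delta-\Delta)$ for $q\in\mathcal Q$.

**[Method 2, for computing $R_{\rm M}(E|\Delta)$]**

First compute an upper bound on $\bar\Delta-\Delta$ with error at most $\varepsilon/V$. If the bound is at most $\varepsilon/V$, output $[0,\varepsilon]$. Otherwise set $w_0=(q_0,\nu_0)=0$, $t=V$ and $A=1$, and repeat these steps.

1. Put $n=48mA$, $\lambda=t/n$, $u=t/A$ and $\delta=t^2/(24A)$. Split $[\nu_0-t,\nu_0+t]\cap[0,V]$ into $n$ equal intervals, and form (11) on each.
2. Let $\mathbf 1_1,\ldots,\mathbf 1_{m+1}$ be the unit vectors. For $\theta=0$ and $\theta=\pm u\mathbf 1_i$, let $M(\theta)$ be the maximum of $\tilde F(w)+\langle\theta,w\rangle$ over $q\in\mathcal Q$ and all these intervals. Compute $\hat M(\theta)$ within $\delta$ of $M(\theta)$.
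3. If $3\delta\le\varepsilon$, output $[\hat M(0)-\delta,\hat M(0)+2\delta]$.
4. Put $S(\theta)=\hat M(\theta)-\hat M(0)+3\delta$ and $B_i=[-S(-u\mathbf 1_i)/u,\;S(u\mathbf 1_i)/u]$. If every $B_i$ has length at most $t$, let $w_0$ be the vector of their midpoints and halve $t$. Otherwise double $A$.

**Theorem 3.** Assume (1) and $E>0$. Method 2 always halts, with an interval of length at most $\varepsilon$ that contains $R_{\rm M}(E|\Delta)$. The following bounds hold for all $\varepsilon$ simultaneously.

a) Fix $P$, $d$, $E$ and $K\ge1$. For every $\Delta$ outside a set of measure at most $2V/K$, if

$$
R_{\rm M}(E-s|\Delta)\le R_{\rm M}(E|\Delta)-s/K\qquad(0\le s\le E), \tag{13}
$$

then the method solves $O(m^2K^3\log(2V/\varepsilon))$ convex programs.

b) Fix $P$, $E$, $\Delta$ and $\eta\in(0,1)$. Let $d(x,y)=d^0(x,y)+\xi(x)$, where the $\xi(x)$ are independent with densities at most $\kappa$. Suppose that $0\le d\le1$ and (1) hold almost surely. With probability at least $1-\eta$, the method solves $O(m^7V(\kappa/\eta)^3\log(2V/\varepsilon))$ convex programs.

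For rational $P$ and $E$, the running time is polynomial in these bounds, $|\mathcal Y|$ and the bit lengths of $P$ and $E$.

By monotonicity, (13) holds for some $K$ whenever the lower left derivative of $R_{\rm M}(\cdot|\Delta)$ at $E$ is positive. The proof uses the following lemma, which also underlies Lemmas 3 and 4.

**Lemma 5.** Let $\varphi(t)=\max_{w\in C}[H(w)+t\,a(w)]$ for $t\in\mathbb R$. Here $C$ is compact, $H$ and $a$ are continuous, and the values of $a$ lie in an interval of length $V$. For $B>0$ and all $t$ outside a set of measure at most $2V/B$,

$$
\varphi(t+u)+\varphi(t-u)-2\varphi(t)\le Bu^2\qquad(u>0). \tag{14}
$$

Whenever (14) holds, every maximizer $w^*$ at $t$ and every $w\in C$ satisfy

$$
H(w)+t\,a(w)\le\varphi(t)-\frac{(a(w)-a(w^*))^2}{4B}.
$$

*Proof of Theorem 3:* The preliminary test is valid because $0\le R^*\le V[\bar\Delta-\Delta]^+$.

We claim that every maximizer $w^*$ satisfies $\|w^*-w_0\|_\infty\le t$ throughout. This holds initially. If it holds in a given round, then $2\lambda\|q^*-q_0\|_1\le\delta$, and (12) gives

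$$
R^*-\delta\le M(0)\le R^*,\qquad M(\theta)\ge R^*-\delta+\langle\theta,w^*\rangle.
$$

The first relation justifies Step 3. Together they give $\langle\theta,w^*\rangle\le S(\theta)$, so $w_i^*\in B_i$ and the claim persists. Each round at least halves $\delta$, so there are $O(\log(2V/\varepsilon))$ rounds.

Suppose now that, for some $A_0\ge1$ and some maximizer $w^*$,

$$
F(w)\le R^*-\|w-w^*\|_\infty^2/A_0\qquad(w\in\mathcal Q\times[0,V]). \tag{15}
$$

If $A\ge A_0$, then $M(\theta)\le R^*+\langle\theta,w^*\rangle+Au^2/4$. Hence $S(\theta)\le\langle\theta,w^*\rangle+Au^2/4+6\delta$. Each $B_i$ then has length at most $Au/2+12\delta/u=t$, and $A$ is not doubled. So $A\le2A_0$ throughout, and the total number of programs is $O(m^2A_0\log(2V/\varepsilon))$. It remains to establish (15).

*Part a).* Apply Lemma 5 to $r(E,\cdot)$ with $a(w)=-\nu$ and $B=K$. For $\Delta$ outside the exceptional set, a point with $F(q,\nu)=R^*-\zeta$ satisfies $|\nu-\nu^*|\le2\sqrt{K\zeta}$.

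Let $\sigma=\|q-q^*\|_1$, and let $(\bar q,\bar\nu)$ be the midpoint of $w$ and $w^*$. We have

$$
\tfrac12(\nu q+\nu^*q^*)-\bar\nu\bar q=\tfrac14(\nu-\nu^*)(q-q^*).
$$

The concavity and Lipschitz property of $\Phi$ therefore give

$$
F(\bar q,\bar\nu)\ge R^*-\zeta/2-\sigma\sqrt{K\zeta}/2.
$$

By Pinsker's inequality,

$$
D(\bar q\|P)\le E-\tfrac12D(q\|\bar q)-\tfrac12D(q^*\|\bar q)\le E-\sigma^2/8.
$$

Condition (13) yields $\sigma^2\le4K\zeta+4K^{3/2}\sigma\sqrt\zeta$, so $\sigma\le5K^{3/2}\sqrt\zeta$. Thus (15) holds with $A_0=25K^3$.

*Part b).* The support of each $\xi(x)$ lies in an interval of length one, so $\kappa\ge1$. The perturbation adds $\sum_x\xi(x)z(x)$ to $F$, where $z=\nu q\in[0,V]^m$. Apply Lemma 5 to each coordinate $\xi(x)$, conditioning on the others, with $B=4mV\kappa/\eta$. With probability at least $1-\eta/2$, we obtain, for $z^*=\nu^*q^*$,

$$
F(w)\le R^*-\|z-z^*\|_\infty^2/(4B). \tag{16}
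$$

Put $s=\eta/(2m\kappa)$. The quantity $\bar\Delta$ is nondecreasing in each $\xi(x)$, and it drops by $s$ when all of them are lowered by $s$. Suppose $0<\bar\Delta-\Delta\le s$, and lower the coordinates by $s$ one at a time. At some step, $\bar\Delta$ passes from above $\Delta$ to at most $\Delta$. For a given step and given values of the other coordinates, this confines the lowered coordinate to an interval of length $s$. Hence $0<\bar\Delta-\Delta\le s$ has probability at most $m\kappa s=\eta/2$.

If $\bar\Delta\le\Delta$, the preliminary test halts. Suppose instead that $\bar\Delta-\Delta>s$, and let $q$ attain $\bar\Delta$. A channel meeting the distortion constraint gives a joint law at total variation distance at least $\bar\Delta-\Delta$ from the product of its marginals. Pinsker's inequality therefore gives

$$
2(\bar\Delta-\Delta)^2\le R^*\le\nu^*(\bar\Delta-\Delta),
$$

so $\nu^*\ge\eta/(m\kappa)$. Now $|\nu-\nu^*|\le m\|z-z^*\|_\infty$ and $\nu^*(q-q^*)=z-z^*-(\nu-\nu^*)q$. Thus (16) implies (15) with $A_0=4B(m+1)^2(m\kappa/\eta)^2$.

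The running time is treated in the Appendix. ∎

**Remark 3.** On flat pieces of $R_{\rm M}$, our logarithmic bound requires the perturbation in b). We do not know whether genericity of $\Delta$ alone gives polynomial time there.

## V. A binary example

The order of $N(\varepsilon)$ in Theorem 2 cannot be lowered, even after removing a set of area zero. The next theorem concerns the number of terms in the parametric expression, and is not a lower bound for arbitrary algorithms.

**Theorem 4.** Take a binary source with $P(1)=1/82$, Hamming distortion and $\gamma=1/10$. At every $(R,\Delta)$ in some neighborhood of $(h(1/4)-h(1/8),\,1/8)$, there is $c>0$ such that $N(\varepsilon)\ge c\log(1/\varepsilon)$ for all small $\varepsilon$.

*Proof:* Write $R=h(a)-h(\Delta)$, $q^*=(1-a,a)$ and $\nu^*=\log((1-\Delta)/\Delta)$. Then $E^*=D(q^*\|P)$ and $0<\nu^*<V=7$. For $\min_xq(x)\ge1/(1+e^\nu)$, the binary rate distortion formula gives

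$$
F(q,\nu)=h(q(1))-\log(1+e^{-\nu})-\nu\Delta.
$$

At $\nu=\nu^*+t$ this equals $h(q(1))-h(\Delta)+O(t^2)$. So some $q$ with $q(1)=a+O(t^2)$ has $F(q,\nu)=R$. By (6), there is $C>0$ such that every pair satisfies

$$
L(\nu^*+t;\rho,p)\le E^*+Ct^2 \tag{17}
$$

for $t$ in a fixed neighborhood of zero. Applying (6) with uniform $q$ shows that $\rho$ is bounded among pairs for which $L\ge0$ somewhere near $\nu^*$.

Suppose $L(\nu^*;\rho,p)\ge E^*$. Then $\rho>0$. Substituting $q^*$ in (5) forces $p$ to be the unique minimizer in (2), namely $p(1)=(a-\Delta)/(1-2\Delta)$. It also forces $q^*\propto Pe^{\rho\ell_x}$. Since $e^{-\ell_x}=q^*(x)/(1-\Delta)$, we get $((1-a)/a)^{1+\rho}=81$. So there is only one such pair.

At $(a,\Delta)=(1/4,1/8)$, this pair has $\rho=3$ and $p(1)=1/6$. The conditional distortions for $x=0$ and $x=1$ are $1/36$ and $5/12$. Formula (18) below gives

$$
L''(\nu^*)=3\cdot\frac{140}{1728}-9\cdot\frac{49}{1728}<0.
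$$

This inequality persists for nearby $(a,\Delta)$. Fix such a point. By compactness, there are $\alpha,t_0,\varepsilon_0>0$ such that (17) holds on $[0,t_0]$ and the following is true: every pair with $L\ge E^*-\varepsilon_0$ somewhere on $[\nu^*,\nu^*+t_0]$ has $L''\le-2\alpha$ on that whole interval.

Let $\varepsilon\le\varepsilon_0$. Suppose one pair has $L\ge E^*-\varepsilon$ at offsets $t_1,t_2\in[\sqrt\varepsilon,t_0]$ from $\nu^*$, with $t_2>2t_1$. Strong concavity and (17) give

$$
E^*-\varepsilon+\alpha t_1(t_2-2t_1)\le L(\nu^*+2t_1;\rho,p)\le E^*+4Ct_1^2.
$$

Hence $t_2/t_1\le2+(4C+1)/\alpha$. Each pair thus covers offsets within a bounded ratio, and covering $[\sqrt\varepsilon,t_0]$ requires at least a constant times $\log(1/\varepsilon)$ pairs. ∎

## VI. Proofs of Lemmas 1–5

*Proof of Lemma 1:* For a), write $K[y]^+=\max_{0\le\rho\le K}\rho y$. We use the minimax theorem for continuous convex–concave functions on compact convex sets [16] twice. The function $D(q\|P)+\rho[R-F(q,\nu)]$ is convex in $q$ and linear in $\rho$, so $\min_q$ and $\max_\rho$ commute. For fixed $\rho$, the expression in braces in (5) is convex in $q$ and concave in $p$, so $\min_q$ and $\max_p$ commute. This proves a).

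For b), let $q$ attain $E_K(R+\varepsilon/K)$. If $R(\Delta|q)\le R$, then using the same $q$ at rate $R$ gives $E_K(R)\le E_K(R+\varepsilon/K)-\varepsilon$, contrary to the hypothesis. So $q$ is feasible at rate $R$, and $E_{\rm M}(R|\Delta)\le D(q\|P)\le E_K(R+\varepsilon/K)$. ∎

*Proof of Lemma 2:* Put $k(\nu)=K^2(\nu-\nu_1)(\nu_2-\nu)/8$. By (2), the objective is the maximum over $0\le\rho\le K$ and $W$ of

$$
-\rho I(q,W)+\Big\{D(q\|P)+\rho[R+\nu\Delta-\nu\langle q,d_W\rangle]-k(\nu)\Big\}.
$$

The first term is convex in $q$. Consider a direction $(v,t)$ with $\sum_xv(x)=0$, so that $|\langle v,d_W\rangle|\le\|v\|_1/2$. At an interior $q$, the second derivative of the expression in braces is

$$
\sum_x\frac{v(x)^2}{q(x)}-2\rho t\langle v,d_W\rangle+\frac{K^2t^2}{4}
\ge\Big(\|v\|_1-\frac{K|t|}{2}\Big)^2\ge0,
$$

where we used $\sum_xv(x)^2/q(x)\ge\|v\|_1^2$. Convexity extends to the boundary by continuity. The two bounds follow from $0\le k\le K^2|J|^2/32$.

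For the last claim, let $X$ have law proportional to $P(x)e^{\rho\ell_x}$. Given $X=x$, let $Y$ have law proportional to $p(y)e^{-\nu d(x,y)}$. Differentiating twice in $\nu$ gives

$$
L''=\rho\,\mathrm E\big[\mathrm{Var}(d(X,Y)|X)\big]-\rho^2\,\mathrm{Var}\big(\mathrm E[d(X,Y)|X]\big)\ge-\rho^2/4. \tag{18}
$$

Thus $L-k$ is convex in $\nu$ for $\rho\le K$. The sets $\{\nu\in J:L(\nu;\rho,p)-k(\nu)\le t\}$ are therefore compact intervals, possibly empty. By Lemma 1a and $t<\beta(J)$, they have no common point. Hence two of them are disjoint, and the corresponding pairs prove the claim. ∎

The next two proofs use the weak-type maximal inequality in the following form.

**(M)** If $\psi:\mathbb R\to\mathbb R$ is nondecreasing with total increase at most $U$, then outside a set of $t$ of measure at most $2U/\lambda$, we have $|\psi(t')-\psi(t)|\le\lambda|t'-t|$ for all $t'$.

To see this, note that each exceptional $t$ lies in an open interval $J$ across which $\psi$ increases by more than $\lambda|J|$. A compact subset of the union of these intervals has a minimal finite subcover. That subcover splits into two families of disjoint intervals, each of total length at most $U/\lambda$.

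*Proof of Lemma 5:* The function $\varphi$ is convex, and its right derivative $\varphi'$ has total increase at most $V$. Apply (M) with $\lambda=B$. Outside the exceptional set, the left side of (14) equals

$$
\int_0^u[\varphi'(t+s)-\varphi'(t-s)]\,ds\le Bu^2.
$$

For the second claim, put $\zeta=\varphi(t)-H(w)-t\,a(w)$. Bound one of $\varphi(t\pm u)$ from below using $w$, and the other using $w^*$. With the appropriate choice of signs, (14) gives $\zeta\ge u|a(w)-a(w^*)|-Bu^2$. Maximizing over $u$ completes the proof. ∎

*Proof of Lemma 3:* All sets considered here are first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal [17]. Hence each definable subset of the plane is a finite union of points, arcs and open cells [18, Ch. 3], and in particular is Borel. The second claim therefore follows from the first, since a set of area zero contains no open cell.

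We bound the failures of the three conditions separately. The range of $\Delta$ has length at most one.

For (R1), fix $\Delta$ and apply (M) to $\psi(R)=\min\{E_{\rm M}(R|\Delta),\bar E+1\}$ with $\lambda=K/2$. At a nonexceptional point of $\Omega$, we have $\psi(R+s)\le\bar E+1/2$ for $s\le1/K$. The truncation is inactive there, so (R1) holds. The failures have area at most $4(\bar E+1)/K\le8\bar E/K$.

If (R2) fails, Property 1 gives

$$
0<R-r(0,\Delta)\le V\sqrt{E^*/2}<V^2/(2K).
$$

These failures have area at most $V^2/(2K)$.

For (R3), let $Z$ be the set of $(E,\Delta)$ with $0<E\le\bar E$ at which $r(E,\cdot)$ violates (14) with $B=K$. By Lemma 5, each section of $Z$ at fixed $E$ has measure at most $2V/K$. If (R3) fails at $(R,\Delta)$, then $R=r(E,\Delta)$ for some $(E,\Delta)\in Z$. By (7), $r(\cdot,\Delta)$ is locally Lipschitz on $(0,\infty)$, with derivative at most $V/\sqrt{2E}$. So these failures have area at most

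$$
\iint_Z\frac{V}{\sqrt{2E}}\,dE\,d\Delta\le\frac{2V^2\sqrt{2\bar E}}{K}.
$$

Since $\bar E,V\ge1$, the three bounds sum to at most $12\bar EV^2/K$. ∎

*Proof of Lemma 4:* Let $\nu^*$ attain $r(E^*,\Delta)=R$. By (R3) and Lemma 5,

$$
g(E^*,\nu)-\nu\Delta\le R-\frac{(\nu-\nu^*)^2}{4K}. \tag{19}
$$

Write $e_K(\nu,R)=E^*+\zeta$. Let $q$ attain this value, and put $s=[R-F(q,\nu)]^+$. Since $R(\Delta|q)\ge R-s$, (R1) gives $D(q\|P)\ge E^*-Ks/2$. Therefore

$$
E^*+\zeta=D(q\|P)+Ks\ge E^*+Ks/2.
$$

It follows that $\zeta\ge0$, $s\le2\zeta/K$ and $D(q\|P)\le E^*+\zeta$. By (7) and (R2),

$$
R-s\le F(q,\nu)\le g(E^*+\zeta,\nu)-\nu\Delta\le g(E^*,\nu)-\nu\Delta+K\zeta.
$$

Combining this with (19) gives $(\nu-\nu^*)^2/(4K)\le s+K\zeta\le2K\zeta$. Finally, $E_K(R)\le E^*$ always holds, so $E_K(R)=E^*$. ∎

## Appendix: Running time

We take $P$ and $E$ rational and $\varepsilon$ a power of $1/2$. The real numbers $d(x,y)$, $R$ and $\Delta$ are accessed through their binary digits. Both methods use only approximate optimal values, never optimizers.

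We use the following result [19, Sec. 4.3]. Let a convex body be given by a weak membership oracle, together with a ball inside it and a ball containing it. Then the maximum of a linear function over the body can be approximated within $\tau$ in oracle-polynomial time. The polynomial is in the dimension, the encoding lengths of the balls and the linear function, and $\log(1/\tau)$.

Apply this to a truncated epigraph over a product of simplices and intervals. It shows that the minimum of a continuous convex function with a known bound can be approximated in polynomial time, provided the function can be evaluated to any precision in polynomial time at rational points.

The functions $F$ and $\Phi$ are minima of this kind over $W$, so they can be evaluated in polynomial time. A second application then handles (8).

The programs of Method 2 have the additional constraint $D(q\|P)\le E$. Since $D(q\|P)\le\|q-P\|_2^2/\min_xP(x)$, the set $\mathcal Q$ contains a ball about $P$, within the simplex, whose radius has polynomial bit length. Approximate evaluation of the constraint gives a weak membership oracle. Indeed, a point that violates the constraint by at most $\tau<E$ becomes feasible when mixed with $P$ with weight $\tau/E$.

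Finally, every computed value can be rounded to a dyadic number within its stated tolerance. The center $w_0$ is formed afresh from these rounded values, so bit lengths do not accumulate over rounds. Each program therefore takes polynomial time, which proves the running-time claims in Theorems 2 and 3.
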